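\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{apalike}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\begin{document}

\title{The nonequilibrium potential of area-contracting flows,\\ and its breakdown in competing neural populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact nonequilibrium potentials (NEPs) of neural rate models are known when the noise is tuned to the connectivity, so that the drift becomes a gradient times a constant matrix. We ask what survives when the noise is prescribed. Consider a smooth dissipative flow on $\R^n$, with bounded derivatives, that contracts areas on its attractor. For every nondegenerate additive noise, we prove that the same representation holds with a variable antisymmetric part. This part is an explicit average over histories, and it stays locally bounded as the noise vanishes. Hence the true NEP is a strict Lyapunov function, and for weak noise the stationary landscape determines switching rates up to a bounded factor. For an excitatory--inhibitory pair with independent noises the condition is also necessary: the representation holds if and only if there is no periodic orbit and every fixed point has negative trace. In such a pair, if it is bistable with no periodic or homoclinic orbits, a saddle of nonnegative trace makes the NEP nondifferentiable. If the unstable eigenvalue exceeds twice the modulus of the stable one, the NEP is moreover constant on an arc of each trajectory leaving the saddle.
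\end{abstract}

\section{INTRODUCTION}\label{sec:1}
An energy landscape is expected to serve two purposes. The deterministic flow should run down it, and its shape should tell how often noise carries the system from one attractor to another. Symmetric neural networks have an energy function \cite{hop}. Networks of excitatory and inhibitory populations are not symmetric, and the search for a substitute continues \cite{yan,deza,bett}.

The natural candidate comes from the Langevin equation
\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+\sqrt{2\gamma}\,\sigma\,dB_t,\qquad X_t\in\R^n,\quad n\ge2,
\end{equation}
where $B$ is a Brownian motion and $Q:=\sigma\sigma\T$ is constant and positive definite. If $P_\gamma$ is the stationary density, the \emph{stationary landscape} is $\Phi_\gamma:=-\gamma\ln P_\gamma$. Its limit $\Phi$ as $\gamma\to0$ is the \emph{nonequilibrium potential} (NEP) \cite{graham,fw}, which solves
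\begin{equation}\label{eq:hj}
f\cdot\nabla\Phi+\nabla\Phi\cdot Q\nabla\Phi=0 .
\end{equation}
So $\Phi$ never increases along the flow. But Eq.~(\ref{eq:hj}) allows $\nabla\Phi$ to be almost orthogonal to $f$, or to vanish where $f$ does not. The flow descends the landscape at a definite angle precisely when
\begin{equation}\label{eq:dec}
f=-(Q-\Omega)\nabla\Phi,\qquad\Omega\T=-\Omega,
\end{equation}
with $\Omega(x)$ \emph{bounded}.

For constant $\Omega$, Eq.~(\ref{eq:dec}) is an integrability condition that links the noise to the drift. It gave exact NEPs for the FitzHugh--Nagumo model \cite{izus} and, in the work that motivates ours, for two-population rate models \cite{deza}. In the latter case it fixes $Q$ up to scale. The two populations must receive correlated noises, with a correlation dictated by the synaptic weights and relaxation times. A variable $\Omega$ was proposed in \cite{ao}. Some $\Omega$ exists wherever $\nabla\Phi$ is defined and nonzero (see \cite{zhouli} on existence and nonuniqueness), and there is an analogue at fixed $\gamma$ \cite{ma}. These constructions give no bound on $\Omega$. Indeed, NEPs are expected to be generically nondifferentiable \cite{grtel}, and formal asymptotics predict anomalies at saddles where expansion dominates contraction \cite{ms}.

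In \cite{deza} the NEP is used to verify the Bendixson--Dulac criterion. Our goal is to prove an implication in the opposite direction. For the smooth dissipative flows of Section~\ref{sec:2}, we show the following.
\begin{itemize}
\item If the deterministic flow contracts areas on its attractor, then for \emph{every} $Q$ the NEP satisfies Eq.~(\ref{eq:dec}) with $\Omega$ locally bounded (Theorem~\ref{th:main}).
\item Under the same hypothesis, the weak-noise switching rates agree, up to a factor independent of $\gamma$, with those of the equilibrium dynamics in $\Phi_\gamma$ (Theorem~\ref{th:rate}). A pointwise form of the hypothesis gives explicit constants for all $\gamma$ and $n$ (Theorem~\ref{th:explicit}).
\item For planar flows whose curl, measured in the metric of the noise, never vanishes, area contraction is also necessary (Theorem~\ref{th:iff}). This covers excitatory--inhibitory pairs with independent noises. In the bistable case, the eigenvalues of the saddle force first creases and then plateaus in the NEP (Theorem~\ref{th:sing}).
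\end{itemize}

Area contraction is known to force deterministic convergence \cite{smith,limu}; see \cite{anik} for a recent approach through continuous Lyapunov functions on the attractor. Those results do not involve noise, and the paths that build the NEP run \emph{against} the flow. The main step below is to show that areas contract along these paths too. Sharp Eyring--Kramers formulas are available when a smooth potential is given from the outset \cite{bore,leeseo}; see also \cite{ek} for non-Gibbsian double wells. We obtain only bounded ratios, but we assume no regularity of the NEP. Two ideas are borrowed: transporting differential forms by a stochastic flow \cite{elro,tanase}, and comparing capacities under a sector condition \cite{gala}.

Section~\ref{sec:2} describes the models. Section~\ref{sec:3} derives the representation of the NEP, and Section~\ref{sec:4} analyzes what it predicts. Section~\ref{sec:5} treats two competing populations, and Section~\ref{sec:6} concludes.

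\section{RATE MODELS AND AREA CONTRACTION}\label{sec:2}
We write $F_{ij}:=\partial_jf_i$ and $\jx:=(1+|x|^2)^{1/2}$. The following is assumed throughout.
\begin{itemize}
\item[(D)] $f$ is smooth, its derivatives of every order $\ge1$ are bounded, and $f\cdot\nabla V\le c_1-c_0V$ for a positive definite quadratic form $V$ and constants $c_0,c_1>0$.
\end{itemize}
The flow $\phi_t$ of $f$ then has a compact global attractor $\mathcal A$, and Eq.~(\ref{eq:sde}) has a unique stationary density, which is smooth and positive \cite{khas}. The examples we have in mind are networks of Wilson--Cowan type \cite{wc},
\begin{equation}\label{eq:wc}
\tau_k\dot x_k=-x_k+s_k\big((Jx+\mu)_k\big),\qquad k=1,\dots,n .
\end{equation}
They satisfy (D) for all $J$, $\mu$ and $\tau_k>0$, provided the $s_k$ and all their derivatives are bounded, as for logistic responses.

Let $A(Y)$ be the product of the two largest singular values of a matrix $Y$. It is the largest factor by which $Y$ multiplies areas. Our Bendixson condition is
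\begin{itemize}
\item[(B)] $\sup_{x\in\mathcal A}A(D\phi_T(x))<1$ for some $T>0$.
\end{itemize}
It does not involve the noise. Since $A$ is submultiplicative, it is unaffected by linear changes of variables. It permits multistability, and it can often be checked at the fixed points alone.

\begin{lemma}\label{le:check}
Suppose that every recurrent point is a fixed point, and that at each fixed point the two rightmost eigenvalues of $F$ satisfy $\mathrm{Re}\,(\lambda_1+\lambda_2)<0$. Then \textup{(B)} holds.
\end{lemma}
\begin{proof}
The uniform growth rate of a continuous subadditive cocycle on a compact set is the supremum of its growth rates over ergodic measures \cite{schr}. Apply this to $\ln A(D\phi_t)$ on $\mathcal A$. By Poincar\'e recurrence, the ergodic measures are point masses at fixed points. Their rates $\mathrm{Re}\,(\lambda_1+\lambda_2)$ are uniformly negative, by compactness.
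\end{proof}

In all proofs we replace $x$ by $\sigma^{-1}x$, so that $Q=I$. The generator is then $\cL=f\cdot\nabla+\gamma\Delta$, and the stationary Fokker--Planck equation reads
\begin{equation}\label{eq:vhj}
|\nabla\Phi_\gamma|^2+f\cdot\nabla\Phi_\gamma=\gamma\,(\Delta\Phi_\gamma+\dv f).
\end{equation}
By \emph{a NEP} we mean any locally uniform limit of $\Phi_\gamma$ along a sequence $\gamma\to0$.\footnote{The limit is unique under the finiteness hypotheses of \cite[Ch.~6]{fw}. We do not need them.} Constants $C$ may change from line to line, and never depend on $\gamma$.

\begin{lemma}\label{le:apriori}
For $\gamma$ in any bounded interval $(0,\gamma_1]$,
\[|\nabla\Phi_\gamma(x)|\le C\jx,\qquad C^{-1}|x|^2-C\le\Phi_\gamma(x)\le C\jx^2 .\]
Hence NEPs exist. Each is a locally Lipschitz viscosity solution of Eq.~\textup{(\ref{eq:hj})} with compact sublevel sets, and $\nabla\Phi_\gamma\to\nabla\Phi$ in $L^2_{\rm loc}$ along its defining sequence.
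\end{lemma}
\begin{proof}
Put $r=\gamma/\jx$. The positive function $u(y)=P_\gamma(x+ry)$ solves
\[\Delta u-(r/\gamma)\,f\cdot\nabla u-(r^2/\gamma)(\dv f)\,u=0 .\]
On the unit ball the coefficients are bounded in $C^1$, uniformly in $x$ and $\gamma$. Harnack's inequality and the interior gradient estimate \cite{gt} give $|\nabla u(0)|\le Cu(0)$, which is the first bound.

For small fixed $\eta>0$, the function $w=e^{\eta V/\gamma}$ satisfies
\[\cL w\le\frac\eta\gamma\Big(C-\frac{c_0}2V\Big)w\le\frac\eta\gamma\,\big(Ce^{C/\gamma}-w\big).\]
Thus $\int wP_\gamma\le Ce^{C/\gamma}$. By the first bound, $wP_\gamma$ varies by a bounded factor on the ball of radius $r$ around $x$. So $w(x)P_\gamma(x)\le Cr^{-n}e^{C/\gamma}$, which gives the lower bound on $\Phi_\gamma$. The same moment estimate shows that a fixed ball has probability at least $1/2$. Hence $\Phi_\gamma\le C$ somewhere in it, and the upper bound follows from the first one.

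Limits exist by the Arzel\`a--Ascoli theorem. As vanishing-viscosity limits of Eq.~(\ref{eq:vhj}) they are viscosity solutions, so they satisfy Eq.~(\ref{eq:hj}) almost everywhere. For a test function $\chi\ge0$, Eq.~(\ref{eq:vhj}) gives
\[\int\chi\,(|\nabla\Phi_\gamma|^2+f\cdot\nabla\Phi_\gamma)\to0=\int\chi\,(|\nabla\Phi|^2+f\cdot\nabla\Phi).\]
The gradients converge weakly, so their weighted $L^2$ norms converge too. The convergence is therefore strong.
\end{proof}

\section{THE POTENTIAL FOR PRESCRIBED NOISE}\label{sec:3}
Let $(X_t)_{t\in\R}$ be the stationary solution of Eq.~(\ref{eq:sde}). Let $Z_t$ propagate $\dot\xi=F(X_s)\,\xi$ from time $-t$ to time $0$, so that $\dot Z_t=Z_tF(X_{-t})$ and $Z_0=I$. Define the antisymmetric matrix
\begin{equation}\label{eq:omega}
\Omega_\gamma(x):=\int_0^\infty\Ex\Big[Z_t\,(FQ-QF\T)(X_{-t})\,Z_t\T\;\Big|\;X_0=x\Big]\,dt .
\end{equation}
It accumulates the curl of the drift over the histories that end at $x$. We write $(\dv\Omega)_i=\sum_j\partial_j\Omega_{ij}$, and $\|\cdot\|$ for the operator norm.

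\begin{theorem}\label{th:main}
Assume \textup{(D)} and \textup{(B)}, and let $Q$ be any constant positive definite matrix.
\begin{enumerate}
\item[\textup{(i)}] There are $\gamma_0,b,C>0$ such that for $\gamma\le\gamma_0$ the integral \textup{(\ref{eq:omega})} converges, $\|\Omega_\gamma\|\le Ce^{b\Phi_\gamma}$, and
\begin{equation}\label{eq:decg}
f=-(Q-\Omega_\gamma)\nabla\Phi_\gamma-\gamma\dv\Omega_\gamma
\end{equation}
as distributions. In particular, $\Omega_\gamma$ is bounded on compact sets uniformly in $\gamma$.
\item[\textup{(ii)}] Every NEP satisfies Eq.~\textup{(\ref{eq:dec})} almost everywhere, with $\Omega$ locally bounded. For each bounded set there is $\epsilon>0$ such that every trajectory of $\dot x=f(x)$ starting in it obeys
\begin{equation}\label{eq:strict}
\Phi(x(t))-\Phi(x(0))\le-\epsilon\int_0^t|\dot x|^2\,ds .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{An adapted measure of area}
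Give the antisymmetric matrices $W$ the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|W|$. The map $W\mapsto YWY\T$ then has norm $A(Y)$. Put $\mathbf FW=FW+WF\T$, whose adjoint is $\mathbf F^*W=F\T W+WF$.

\begin{lemma}\label{le:norm}
Under \textup{(B)} there are norms $N(x,\cdot)$ and $N^*(x,\cdot)$, smooth in $(x,W)$ for $W\ne0$, and constants $c,L,m>0$ such that
\begin{gather*}
f\cdot\nabla_xN+\partial_WN[\mathbf FW]\le-cN,\qquad -f\cdot\nabla_xN^*+\partial_WN^*[\mathbf F^*W]\le-cN^*,\\
|\nabla_xN|+|\Delta_xN|\le LN,\qquad|\nabla_xN^*|+|\Delta_xN^*|\le LN^*,\\
C^{-1}|W|\le N\le C\jx^m|W|,\qquad C^{-1}\jx^{-m}|W|\le N^*\le C|W| .
\end{gather*}
\end{lemma}
\begin{proof}
For a field $g(x)$ of symmetric operators on the space of $W$'s, write $\mathcal Dg=f\cdot\nabla g+g\mathbf F+\mathbf F^*g$. Choose $v_0$ such that $f\cdot\nabla V\le-c_0V/2$ for $V\ge v_0$, and let $\mathcal B=\{V\le v_0+1\}$.

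The inequality in (B) holds on a neighborhood of $\mathcal A$, and this neighborhood contains $\phi_t(\mathcal B)$ for all large $t$. By submultiplicativity, $A(D\phi_{T'})\le1/2$ on $\mathcal B$ for some $T'$. Define $g_0$ by
\[\langle W,g_0(x)W\rangle=\int_0^{T'}\big|D\phi_t(x)\,W\,D\phi_t(x)\T\big|^2\,dt .\]
On $\mathcal B$ we have $\langle W,\mathcal Dg_0\,W\rangle=|D\phi_{T'}WD\phi_{T'}\T|^2-|W|^2\le-\frac34|W|^2$.

Let $g_1$ be smooth and positive definite, equal to $g_0$ on $\mathcal B$ and to the identity outside a compact set. Then $\mathcal Dg_1\le Cg_1$ everywhere. Let $\rho$ be smooth, positive and nondecreasing, constant on $[0,v_0]$, with $\rho(v)=v$ for $v\ge v_0+1$. Set $g=\rho(V)^mg_1$. The quantity $f\cdot\nabla\ln\rho(V)$ is nonpositive everywhere, and at most $-c_0/2$ outside $\mathcal B$. So for large $m$ there is $c>0$ with $\mathcal Dg\le-2cg$ on $\R^n$.

Take $N=\langle W,gW\rangle^{1/2}$ and $N^*=\langle W,g^{-1}W\rangle^{1/2}$. The first inequality is immediate. The second follows from
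\[-f\cdot\nabla g^{-1}+g^{-1}\mathbf F^*+\mathbf Fg^{-1}=g^{-1}(\mathcal Dg)\,g^{-1}.\]
The others hold because $g=V^m\,\mathrm{Id}$ outside a compact set.
\end{proof}

\subsection{Areas along noisy paths}
Let $\Ex_x$ refer to the solution of Eq.~(\ref{eq:sde}) started at $x$. Its Jacobian $Y_t=\partial X_t/\partial x$ solves $\dot Y_t=F(X_t)Y_t$.

\begin{lemma}\label{le:decay}
Under \textup{(B)} there are $b,\gamma_0>0$, with $b\gamma_0\le1/4$, such that for $\gamma\le\gamma_0$
\begin{align}
\Ex_x\,A(Y_t)&\le C\jx^m\,e^{-ct/2},\label{eq:fwd}\\
\Ex\,[A(Z_t)\mid X_0=x]&\le Ce^{b\Phi_\gamma(x)}\,e^{-ct/2}.\label{eq:bwd}
\end{align}
\end{lemma}
\begin{proof}
By It\^o's formula and Lemma~\ref{le:norm}, $e^{(c-\gamma L)t}N(X_t,Y_tWY_t\T)$ is a nonnegative local supermartingale. Summing over an orthonormal basis of $W$'s gives Eq.~(\ref{eq:fwd}) when $\gamma L\le c/2$.

The reversed process $(X_{-t})_{t\ge0}$ is the diffusion with generator \cite{hp}
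\[\cL^*=-(f+2p)\cdot\nabla+\gamma\Delta,\qquad p:=\nabla\Phi_\gamma .\]
Its drift differs from $-f$ by a term that does not vanish with $\gamma$, so $N^*$ alone need not decrease. We compensate with the landscape itself. By Eq.~(\ref{eq:vhj}),
\[\cL^*\Phi_\gamma=-|p|^2-\gamma\dv f .\]
The matrix $W_t=Z_t\T WZ_t$ solves $\dot W_t=\mathbf F^*(X_{-t})W_t$. For $G(x,W)=e^{b\Phi_\gamma(x)}N^*(x,W)$ and $b\gamma\le1$, the product rule and Lemma~\ref{le:norm} give
\[\frac{\cL^*G+\partial_WG[\mathbf F^*W]}{G}\le-c+(1-b\gamma)\big(2L|p|-b|p|^2\big)+\gamma\big(L+b\sup|\dv f|\big).\]
The middle term is at most $L^2/b$. Take $b=4L^2/c$, and then $\gamma_0$ so small that the last term is at most $c/4$. Then $e^{ct/2}G(X_{-t},W_t)$ is a nonnegative local supermartingale.

Finally, $G(x,W)\le Ce^{b\Phi_\gamma(x)}|W|$, while Lemma~\ref{le:apriori} gives $G(y,W)\ge C^{-1}|W|$ for all $y$. Summing over a basis yields Eq.~(\ref{eq:bwd}).
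\end{proof}

\subsection{The stationary current}
The current $\cJ=fP_\gamma-\gamma\nabla P_\gamma=(f+\nabla\Phi_\gamma)P_\gamma$ is divergence free. By Lemma~\ref{le:apriori} it has Gaussian decay. For a vector field $a$, put $(\curl a)_{ij}=\frac12(\partial_ia_j-\partial_ja_i)$.

\begin{lemma}\label{le:current}
Whenever an estimate of the form \textup{(\ref{eq:fwd})} holds, every smooth compactly supported field $a$ satisfies
\begin{equation}\label{eq:weak}
\int\cJ\cdot a=-\gamma\int\langle\Omega_\gamma,\curl a\rangle\,P_\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $a_t(x)=\Ex_x[Y_t\T a(X_t)]$. The noise is additive, so by (D) all $x$-derivatives of $X_t$ are bounded by deterministic constants on bounded time intervals. Thus $a_t$ is smooth with bounded $x$-derivatives, and the Markov property gives $\partial_ta_t=\cL a_t+F\T a_t$. The second derivatives of $X_t$ are symmetric and drop out of the curl:
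\begin{equation}\label{eq:curl}
\curl a_t(x)=\Ex_x\big[Y_t\T\,(\curl a)(X_t)\,Y_t\big].
\end{equation}

Write $Da=f\cdot a+\gamma\dv a$, so that $\int\cJ\cdot a=\int(Da)P_\gamma$. Summing over repeated indices,
\begin{align*}
D(\cL a)&=f\cdot\cL a+\gamma\cL\dv a+\gamma\,\partial_jf_i\,\partial_ia_j,\\
D(F\T a)&=a\cdot\cL f+\gamma\,\partial_if_j\,\partial_ia_j,\\
\cL(Da)&=f\cdot\cL a+a\cdot\cL f+\gamma\cL\dv a+2\gamma\,\partial_if_j\,\partial_ia_j .
\end{align*}
Hence $D(\cL a+F\T a)=\cL(Da)+\gamma\langle F-F\T,\curl a\rangle$. Apply this to $a_t$ and integrate against $P_\gamma$. The term $\cL(Da_t)$ integrates to zero. By Eq.~(\ref{eq:curl}) and stationarity,
\begin{equation}\label{eq:ddt}
\frac d{dt}\int\cJ\cdot a_t=\gamma\,\Ex\big\langle Z_t\,(F-F\T)(X_{-t})\,Z_t\T,\ \curl a(X_0)\big\rangle .
\end{equation}

It remains to show that $\int\cJ\cdot a_t\to0$. With $u_t(x)=\int_0^1x\cdot a_t(rx)\,dr$ we have
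\[(a_t-\nabla u_t)_j(x)=2\int_0^1r\,x_i\,(\curl a_t)_{ij}(rx)\,dr .\]
By Eqs.~(\ref{eq:curl}) and (\ref{eq:fwd}), this is $O(\jx^{m+1}e^{-ct/2})$. Since $\int\cJ\cdot\nabla u_t=0$, the claim follows. Now integrate Eq.~(\ref{eq:ddt}) over $t\ge0$. Fubini's theorem applies because $\Ex A(Z_t)=\int\Ex_xA(Y_t)\,P_\gamma$ is integrable in $t$.
\end{proof}

\subsection{The weak-noise limit}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $F$ is bounded, Eq.~(\ref{eq:bwd}) gives $\|\Omega_\gamma\|\le Ce^{b\Phi_\gamma}$. By Lemma~\ref{le:apriori} this is locally bounded, uniformly in $\gamma$. Equation (\ref{eq:weak}) says that $\cJ=-\gamma\dv(\Omega_\gamma P_\gamma)$. Dividing by $P_\gamma$ gives Eq.~(\ref{eq:decg}).

Let $\Phi_\gamma\to\Phi$. Along a subsequence, $\Omega_\gamma$ converges weak-$*$ in $L^\infty$ on every ball to an antisymmetric $\Omega$. Then $\gamma\dv\Omega_\gamma\to0$ as a distribution. The gradients converge strongly, so $\Omega_\gamma\nabla\Phi_\gamma\to\Omega\nabla\Phi$ weakly. This proves Eq.~(\ref{eq:dec}).

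Any bounded set lies in a forward invariant set $\{V<v\}$, on which $\|\Omega\|\le K$, say. There $|f|^2\le(1+K^2)|\nabla\Phi|^2$, so $f\cdot\nabla\Phi\le-|f|^2/(1+K^2)$ almost everywhere. The flow preserves null sets. By Fubini's theorem, Eq.~(\ref{eq:strict}) holds for almost every initial point, and by continuity it holds for all.
\end{proof}

\section{WHAT THE LANDSCAPE PREDICTS}\label{sec:4}
\subsection{Switching rates, for weak noise}
Let $S_0$ and $S_1$ be disjoint closures of nonempty bounded open sets with smooth boundaries, for instance neighborhoods of an ``off'' and an ``on'' state. Let $h(x)$ be the probability of reaching $S_1$ before $S_0$ from $x$. The mean number of transitions from $S_0$ to $S_1$ per unit time is \cite{eve,luno}
\[k_\gamma=\gamma\int\nabla h\cdot Q\nabla h\;P_\gamma .\]
Define $h_0$ and $k_\gamma^{\rm eq}$ in the same way for the equilibrium dynamics, in which $f$ is replaced by $-Q\nabla\Phi_\gamma$. That process has the same stationary density, and $k_\gamma^{\rm eq}$ is the rate one would infer from the landscape alone.

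\begin{theorem}\label{th:rate}
Assume \textup{(D)} and \textup{(B)}. There is $C$, depending on $f$, $Q$, $S_0$ and $S_1$, such that $k^{\rm eq}_\gamma\le k_\gamma\le C\,k^{\rm eq}_\gamma$ for all $\gamma\le\gamma_0$.
\end{theorem}
\begin{proof}
Taking $a=v\nabla u$ in Eq.~(\ref{eq:weak}) gives
\begin{equation}\label{eq:bil}
\int v\,\cJ\cdot\nabla u=-\gamma\int\nabla v\cdot\Omega_\gamma\nabla u\;P_\gamma .
\end{equation}
Both $\cJ$ and $\Omega_\gamma P_\gamma$ have Gaussian decay. By cutoff and mollification, Eq.~(\ref{eq:bil}) extends to locally Lipschitz $u,v$ with polynomially bounded gradients. The functions $h$ and $h_0$ are of this kind. Indeed, they are smooth up to the boundary outside $S_0\cup S_1$, and the rescaling used in Lemma~\ref{le:apriori} bounds their gradients by $C\jx/\gamma$ outside a fixed ball.

Outside $S_0\cup S_1$ we have $\gamma\dv(P_\gamma\nabla h)+\cJ\cdot\nabla h=0$ and $\dv(P_\gamma\nabla h_0)=0$. Test both equations with $h-h_0$, which vanishes on $S_0\cup S_1$:
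\[\int\nabla(h-h_0)\cdot(I+\Omega_\gamma)\nabla h\;P_\gamma=0,\qquad\int\nabla(h-h_0)\cdot\nabla h_0\;P_\gamma=0 .\]
The second identity gives $k_\gamma\ge k_\gamma^{\rm eq}$. The first gives $k_\gamma=\gamma\int(I-\Omega_\gamma)\nabla h_0\cdot\nabla h\,P_\gamma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cap}
k_\gamma\le\gamma\int\big(1+\|\Omega_\gamma\|^2\big)\,|\nabla h_0|^2\,P_\gamma .
\end{equation}

On a ball containing $S_0\cup S_1$ we have $P_\gamma\ge e^{-C/\gamma}$. Poincar\'e's inequality on that ball then gives $k_\gamma^{\rm eq}\ge e^{-C'/\gamma}$ for some $C'$. Since $b\gamma\le1/4$, for large $r$ the region $|x|>r$ contributes to Eq.~(\ref{eq:cap}) at most
\[\frac C\gamma\int_{|x|>r}\jx^2\,e^{-\Phi_\gamma/(2\gamma)} .\]
By Lemma~\ref{le:apriori}, this is at most $Ce^{-C'/\gamma}$ for a fixed large $r$. On $|x|\le r$, $\Omega_\gamma$ is bounded uniformly in $\gamma$.
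\end{proof}

\subsection{Explicit bounds, for any noise intensity}
In this subsection we use coordinates in which $Q=I$. Let $-c(x)$ be the sum of the two largest eigenvalues of $\frac12(F+F\T)(x)$. In the plane, $c=-\dv f$. For a constant antisymmetric $\Omega_0$, put
\[K(\Omega_0)=\sup_x\frac{\|F(I+\Omega_0)-(I-\Omega_0)F\T\|}{c(x)},\qquad K=K(0).\]
The numerator vanishes identically exactly when $(I-\Omega_0)^{-1}f$ is a gradient. So it measures the defect in the integrability condition of \cite{deza}.

\begin{theorem}\label{th:explicit}
Assume \textup{(D)} and $\inf c>0$. Then for every $\gamma>0$, Eq.~\textup{(\ref{eq:decg})} holds and
\[\|\Omega_\gamma-\Omega_0\|\le K(\Omega_0),\qquad k_\gamma^{\rm eq}\le k_\gamma\le(1+K^2)\,k_\gamma^{\rm eq}.\]
The spectrum of $\cL$ in $L^2(P_\gamma)$ lies in the sector $|\mathrm{Im}\,z|\le K\,|\mathrm{Re}\,z|$, $\mathrm{Re}\,z\le0$.
\end{theorem}
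\begin{proof}
We have $\langle W,\mathbf FW\rangle\le-c(x)|W|^2$. Along every path, therefore,
\[A(Z_t)\le\exp\Big(-\int_0^tc(X_{-s})\,ds\Big),\]
and likewise for $Y_t$. So Lemma~\ref{le:current} applies for every $\gamma$. Integrating $\frac d{dt}(Z_t\Omega_0Z_t\T)$ over $t\ge0$ shows that
\[\Omega_\gamma(x)-\Omega_0=\Ex\Big[\int_0^\infty Z_t\big(F(I+\Omega_0)-(I-\Omega_0)F\T\big)(X_{-t})\,Z_t\T\,dt\;\Big|\;X_0=x\Big].\]
For antisymmetric $W$ one has $\|ZWZ\T\|\le A(Z)\|W\|$. The inner integral thus has norm at most $K(\Omega_0)\int_0^\infty c\,e^{-\int_0^tc}\,dt=K(\Omega_0)$. The bounds on $k_\gamma$ follow as in Eq.~(\ref{eq:cap}).

Smooth complex functions $u$ with polynomially bounded derivatives form a core for $\cL$, being dense and invariant under the semigroup. For these, Eq.~(\ref{eq:bil}) gives
\[-\int\bar u\,\cL u\;P_\gamma=\gamma\int\nabla\bar u\cdot(I+\Omega_\gamma)\nabla u\;P_\gamma .\]
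So the numerical range of $\cL$ lies in the sector. As $\cL$ generates a contraction semigroup, its spectrum lies there too.
\end{proof}

The spectral bound limits how coherent a noise-driven oscillation can be. It is attained by the linear focus with normal matrix and eigenvalues $-1\pm iK$.

As an illustration, take Eq.~(\ref{eq:wc}) with $\tau_k=1$, $|s_k'|\le\beta$, and independent noises of equal intensity. Let $\theta$ be $\beta$ times the sum of the two largest singular values of $J$. This sum is a norm, and the singular values of an antisymmetric matrix come in pairs. Hence $c\ge2-\theta$ and $\|F-F\T\|\le\theta$, so that
\[K\le\frac\theta{2-\theta}\qquad\text{whenever }\theta<2 .\]
The bound needs no symmetry of $J$, and it is independent of the size of the network, the inputs and the noise intensity. It allows one self-exciting mode, and with it bistability. A similar condition is known to give deterministic convergence \cite{oom}.

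\section{TWO COMPETING POPULATIONS}\label{sec:5}
Now let $n=2$, and assume that
\begin{itemize}
\item[(R)] $FQ-QF\T$ vanishes nowhere.
\end{itemize}
This holds for Eq.~(\ref{eq:wc}) with $J=\left(\begin{smallmatrix}j_{11}&-j_{12}\\ j_{21}&-j_{22}\end{smallmatrix}\right)$, $j_{12},j_{21}>0$, $s_k'>0$ and any independent noises $Q=\mathrm{diag}(q_1,q_2)$. Indeed,
\[(FQ-QF\T)_{21}=q_1\,j_{21}\,s_2'/\tau_2+q_2\,j_{12}\,s_1'/\tau_1>0 .\]

\begin{theorem}\label{th:iff}
Let $n=2$ and assume \textup{(D)} and \textup{(R)}. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] There is no nonconstant periodic orbit, and $\mathrm{tr}\,F<0$ at every fixed point.
\item[\textup{(b)}] Condition \textup{(B)} holds.
\item[\textup{(c)}] Some NEP (equivalently, every NEP) satisfies Eq.~\textup{(\ref{eq:dec})} almost everywhere, with $\Omega$ locally bounded.
\end{enumerate}
\end{theorem}

Call the flow \emph{bistable} if it has no nonconstant periodic orbits and no homoclinic orbits, and its fixed points are two linearly stable ones and a saddle $e$. Denote the eigenvalues at $e$ by $\lambda_+>0>-\lambda_-$. By the Poincar\'e--Bendixson theorem, each unstable branch of $e$ ends at a stable fixed point.

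\begin{theorem}\label{th:sing}
Let $n=2$, assume \textup{(D)} and \textup{(R)}, and let the flow be bistable. Let $\Phi$ be any NEP.
\begin{enumerate}
\item[\textup{(i)}] If $\lambda_+\ge\lambda_-$, then $\Phi$ is not differentiable everywhere.
\item[\textup{(ii)}] If $\lambda_+>2\lambda_-$, then $\Phi$ is constant on an initial arc of each unstable branch of $e$. So it is not a strict Lyapunov function.
\end{enumerate}
\end{theorem}

\subsection{The criterion is necessary}
In coordinates with $Q=I$, put
\[E=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\omega=\partial_1f_2-\partial_2f_1,\qquad\delta=\dv f .\]
Then $F-F\T=\omega E$ and $FE+EF\T=\delta E$. After a reflection, (R) means $\omega>0$.

We use standard facts on locally Lipschitz viscosity solutions for smooth, uniformly convex Hamiltonians \cite{cs,fathi}. First, $\Phi$ is locally semiconcave, so $\nabla\Phi$ is continuous on the set where it exists. Second, every point is the endpoint $x(0)$ of a \emph{characteristic}. This is a solution of
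\[\dot x=f(x)+2p,\qquad\dot p=-F(x)\T p\]
such that $\Phi$ is differentiable at $x(t)$, with gradient $p(t)$, for $t<0$, and also for $t=0$ if $\Phi$ is differentiable at $x(0)$.

Along a characteristic, Eq.~(\ref{eq:hj}) gives
\begin{equation}\label{eq:char}
|\dot x|=|f(x)|,\qquad\frac d{dt}\Phi(x)=|p|^2 .
\end{equation}
So it extends to all $t\le0$ within a compact sublevel set, and $\int_{-\infty}^0|p|^2<\infty$. Since $\dot p$ is bounded, $p\to0$ as $t\to-\infty$.

Either $p\equiv0$, and the characteristic is a deterministic trajectory, or $p$ never vanishes. In the second case $f=-p+\kappa Ep$ defines a scalar $\kappa(t)$, with $|f|^2=(1+\kappa^2)|p|^2$. Differentiation gives $\dot\kappa\,Ep=(F-F\T)p+\kappa(FE+EF\T)p$, that is,
\begin{equation}\label{eq:kappa}
\dot\kappa=\omega+\delta\,\kappa .
\end{equation}
If $\limsup_{t\to-\infty}\delta(x(t))<0$, the only solution that is bounded in the past is
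\begin{equation}\label{eq:kstar}
\kappa_*(t)=\int_{-\infty}^t\omega(x(s))\exp\Big(\int_s^t\delta\Big)\,ds>0 .
\end{equation}

We shall also use the following limit. Take characteristics with $p\ne0$ whose endpoints tend to a fixed point $e$, and suppose that $\kappa(0)$ stays bounded. By Eq.~(\ref{eq:char}) they tend to $e$ uniformly on bounded time intervals. Along a subsequence, $\kappa$ then converges to a solution of
\begin{equation}\label{eq:frozen}
\dot\kappa=\omega(e)+\delta(e)\,\kappa,\qquad t\le0 .
\end{equation}
Equation (\ref{eq:frozen}) has no bounded solution if $\delta(e)=0$. It has no nonnegative solution if $\delta(e)\ge0$.

\begin{proof}[Proof of Theorem~\ref{th:iff}]
In the plane every recurrent point is fixed or periodic, so (a) implies (b) by Lemma~\ref{le:check}. By Theorem~\ref{th:main}, (b) implies (c) for every NEP.

Assume (c) for some NEP. Then Eq.~(\ref{eq:strict}) follows as before, and it excludes periodic orbits. On compact sets $|f|\le C|\nabla\Phi|$ almost everywhere, hence wherever $\nabla\Phi$ exists. Call $y$ \emph{regular} if $\nabla\Phi(y)$ exists and $f(y)\ne0$. Characteristics ending at the regular points of a bounded set have $p\ne0$, and their $\kappa$ is uniformly bounded for $t\le0$.

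Since $F\ne0$ by (R), every fixed point is a limit of regular points. Equation (\ref{eq:frozen}) then shows that no fixed point has $\delta=0$. So the fixed points with $\delta>0$ form a compact set. Suppose it is nonempty, and let $e$ minimize $\Phi$ on it.

A nonconstant trajectory leaves $e$ along its unstable manifold, and $\Phi$ decreases strictly on it. Hence $e$ is a limit of regular points $y$ with $\Phi(y)<\Phi(e)$. On the characteristic ending at such a $y$, we have $p\to0$ and so $f\to0$ as $t\to-\infty$. The characteristic thus approaches the compact set of fixed points with $\Phi\le\Phi(y)$. On that set $\delta<0$, by the choice of $e$. Therefore $\kappa=\kappa_*>0$. Letting $y\to e$ gives a nonnegative solution of Eq.~(\ref{eq:frozen}), a contradiction.
\end{proof}

\subsection{Creases and plateaus}
\begin{lemma}\label{le:min}
Every NEP has a strict local minimum at each linearly stable fixed point $x_*$.
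\end{lemma}
\begin{proof}
Let $U$ be a small multiple of a quadratic Lyapunov function centered at $x_*$. Then $f\cdot\nabla U+|\nabla U|^2\le-c'U$ on $\{U\le2\rho\}$, for some $c',\rho>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\rho]$ and to $0$ beyond $2\rho$. Take $\psi$ with $\psi'(u)=e^{u/\gamma}\chi(u)$. Since $\chi'\le0$,
\[0=\int\cL\big(\psi(U)\big)P_\gamma\le\int(C\gamma-c'U)\,\chi(U)\,e^{(U-\Phi_\gamma)/\gamma}.\]
So the probability measures proportional to $\chi(U)e^{(U-\Phi_\gamma)/\gamma}$ concentrate at $x_*$ as $\gamma\to0$. If $U-\Phi$ exceeded $-\Phi(x_*)$ at a point of $\{U<\rho\}$, a neighborhood of that point would outweigh a neighborhood of $x_*$ exponentially. Hence $\Phi\ge\Phi(x_*)+U$ on $\{U<\rho\}$.
\end{proof}

For a bistable flow, call a characteristic \emph{low} if $p\ne0$ and it contains a point where $\Phi<\Phi(e)$.

\begin{lemma}\label{le:low}
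A low characteristic tends to a stable fixed point as $t\to-\infty$, and has $\kappa>0$ throughout. If $\lambda_+\ge\lambda_-$, then $\kappa\to\infty$ as $x\to e$, uniformly over all low characteristics.
\end{lemma}
\begin{proof}
Since $p\to0$, the set of limit points of $x(t)$ as $t\to-\infty$ is invariant under the deterministic flow. It is compact and connected, and $\Phi$ takes on it a constant value below $\Phi(e)$. By the Poincar\'e--Bendixson theorem it contains a fixed point, which must be a stable one. By Lemma~\ref{le:min} it reduces to that point.

The function $\kappa_*$ of Eq.~(\ref{eq:kstar}) is therefore defined. Direct differentiation shows that $\xi=f+p-\kappa_*Ep$ satisfies $\dot\xi=F\xi$. As $t\to-\infty$, $\xi$ stays bounded while $F$ tends to a stable matrix. This forces $\xi\equiv0$, so $\kappa=\kappa_*>0$.

If the last claim failed, we would obtain a nonnegative solution of Eq.~(\ref{eq:frozen}) with $\delta(e)=\lambda_+-\lambda_-\ge0$.
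\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sing}]
Let $\Gamma$ be an unstable branch. Choose smooth coordinates $(u,w)$ near $e$ in which the stable manifold is $\{u=0\}$, the unstable manifold is $\{w=0\}$, and $\Gamma$ leaves $e$ with $u>0$. Since $|p|\le|f|/\kappa$, low characteristics satisfy
\begin{equation}\label{eq:local}
\begin{aligned}
\dot u&=(\lambda_++o(1))\,u+O\big((|u|+|w|)/\kappa\big),\\
\dot w&=-(\lambda_-+o(1))\,w+O\big((|u|+|w|)/\kappa\big)
\end{aligned}
\end{equation}
as $x\to e$. By Lemma~\ref{le:low}, $1/\kappa=o(1)$.

(i) Suppose that $\Phi$ is differentiable everywhere, hence $C^1$. Then $-\Phi$ is a classical solution of Eq.~(\ref{eq:hj}) with $f$ replaced by $-f$. So characteristics also continue forward in time, with $p=\nabla\Phi$. If $\nabla\Phi$ vanished at one point of $\Gamma$, it would vanish on all of $\Gamma$. This contradicts Lemma~\ref{le:min} at the end of $\Gamma$. Hence $\nabla\Phi\ne0$ and $\Phi<\Phi(e)$ on $\Gamma$, and all characteristics through points of $\Gamma$ are low.

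Fix a small triangle $\{|w|\le u\le\rho\}$. By Eq.~(\ref{eq:local}), low characteristics in it satisfy $\dot u\ge\lambda_+u/2$, and can leave only through the side $u=\rho$. Start them at points $y_k\in\Gamma$ tending to $e$. Their exit times tend to infinity, and a subsequence of their exit points converges to some $z$. The characteristic ending at $z$ lies in the triangle for all $t\le0$, with $|x(t)-e|\le Ce^{\lambda_+t/2}$.

If $p\equiv0$ on this characteristic, it would be part of $\Gamma$, which we have excluded. So its $\kappa$ is finite, and nonnegative by continuity. As $\delta(e)\ge0$, Eq.~(\ref{eq:kappa}) gives $\dot\kappa\ge\omega_0-Ce^{\lambda_+t/2}\kappa$ with $\omega_0>0$. Then the nonnegative function
\[\kappa(t)\exp\Big(\int_{-\infty}^tCe^{\lambda_+s/2}\,ds\Big)\]
has derivative at least $\omega_0$ on all of $(-\infty,0]$. This is impossible.

(ii) By Eq.~(\ref{eq:hj}), $\Phi\le\Phi(e)$ on $\Gamma$. Suppose that $\Phi(y)<\Phi(e)$ at a point $y=(u_0,0)$ close to $e$, and take a characteristic ending at $y$. If $p\equiv0$ it would follow $\Gamma$ back to $e$ with $\Phi$ constant. So it is low.

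Let a prime denote differentiation in reversed time, and fix $\epsilon>0$. Near $e$, Eqs.~(\ref{eq:kappa}) and (\ref{eq:local}) give $\kappa'\le-(\lambda_+-\lambda_--\epsilon)\kappa$ and, for almost all times,
\begin{align*}
|u|'&\le-(\lambda_+-\epsilon)\,|u|+C_1(|u|+|w|)/\kappa,\\
(\kappa|w|)'&\le-(\lambda_+-2\lambda_--2\epsilon)\,\kappa|w|+C_1(|u|+|w|).
\end{align*}
Put $M=2C_1/\lambda_+$ and $\ell=\kappa|w|+M|u|$. Take $\epsilon$ small, and then a neighborhood of $e$ in which $\kappa$ is large. Since $\lambda_+>2\lambda_-$, we get $\ell'\le0$ there.

Initially $\ell=Mu_0$. So for small $u_0$ the characteristic never leaves this neighborhood in the past. This contradicts Lemma~\ref{le:low}. Hence $\Phi=\Phi(e)$ on $\Gamma$ near $e$.
\end{proof}

\subsection{The role of the relaxation times}
All three behaviors occur within the class solved in \cite{deza}. Consider
\begin{equation}\label{eq:ex}
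\tau_1\dot x_1=-x_1+\tanh(4x_1-x_2),\qquad\tau_2\dot x_2=-x_2+\tanh(x_1-x_2),
\end{equation}
with $r=\tau_1/\tau_2\in[\frac1{13},13]$. For the tuned noise of that work, the NEP is, up to scale and an additive constant,
\[\Psi=2x_1^2-x_1x_2+\tfrac12x_2^2-\ln\cosh(4x_1-x_2)+\ln\cosh(x_1-x_2).\]
This function is analytic and does not depend on $r$. One finds
\[\dot\Psi=-4\tau_1\dot x_1^2+(\tau_1+\tau_2)\,\dot x_1\dot x_2-\tau_2\dot x_2^2,\]
which is negative definite in this range of $r$. So there are no periodic or homoclinic orbits.

At a fixed point $x_2=g(x_1)$, where $g$ is the inverse of $y\mapsto y+\mathrm{artanh}\,y$, so that $0<g'\le\frac12$. Moreover $\mathrm{artanh}\,x_1=4x_1-g(x_1)$. A positive root has $\mathrm{artanh}\,x_1\ge\frac72x_1$, hence $x_1>0.9$ and $4(1-x_1^2)<1$. The left side is steeper than the right at any such root, so there is exactly one. There $F_{11},F_{22}<0$ and $F_{12}F_{21}<0$, so this fixed point and its mirror image are linearly stable. At the origin, $\tau_1F$ has trace $3-2r$ and determinant $-5r$. The flow is thus bistable.

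Now drive Eq.~(\ref{eq:ex}) with any independent noises.
\begin{itemize}
\item For $r>3/2$, Theorems~\ref{th:main} and \ref{th:rate} apply. The NEP is a strict Lyapunov function, and the stationary landscape gives the switching rates up to a bounded factor. This includes $3/2<r<3$, where the divergence changes sign and Theorem~\ref{th:explicit} does not apply.
\item For $r\le3/2$, no locally bounded $\Omega$ exists, and the NEP is not differentiable.
\item For $r\le3/4$ we have $2(3-2r)^2>5r$, which means $\lambda_+>2\lambda_-$. The NEP is then flat along the first part of each trajectory leaving the saddle.
\end{itemize}

\section{CONCLUSIONS}\label{sec:6}
Tuning the noise produces a closed formula for the NEP, but it is not needed for the structure behind that formula. When a smooth dissipative flow contracts areas on its attractor, every nondegenerate additive noise yields a NEP that the flow descends at a definite angle on bounded sets. The stationary landscape then gives the weak-noise switching rates up to a bounded factor. No symmetry of the couplings is involved, and any number of populations is allowed.

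For an excitatory--inhibitory pair with independent noises, the criterion is exact. In Eq.~(\ref{eq:ex}), slowing down inhibition leaves the fixed points and the shape of the tuned-noise potential unchanged. Yet the NEP for independent noises loses its bounded representation and its differentiability, and eventually its strict decrease.

Three restrictions remain. We have proved necessity only in the plane, under (R). Condition (B) allows at most one unstable direction at each fixed point, so it excludes landscapes with saddles of higher index. Finally, we have not treated state-dependent noise, such as that due to finite population size.

\end{document}
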